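# Suppressing Tried Actions Yields Absolutely Normal Numbers with Polylogarithmic Discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real number $x$ is absolutely normal if $(b^nx)$ is equidistributed modulo one for every integer $b\ge2$. The best known constructions have discrepancy $O(N^{-1/2})$ after $N$ terms, while the general lower bound has order $N^{-1}\log N$. We close this gap up to logarithmic factors. We construct one number $x$ such that $(\lambda^nx)$ has discrepancy $O_\lambda(N^{-1}\log^3N\log\log N)$ for every real algebraic $\lambda>1$, including all integer bases and $3/2$. Its binary digits are computable in deterministic polynomial time. The construction adapts the attention head with which the search agent of Yang, Huang, Liang and Chi suppresses actions it has already tried. We run one such head per base, at moments when the bases do not interfere.

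## 1 Introduction

The speed at which a sequence equidistributes modulo one is measured by its discrepancy $D_N$. This is the largest difference between the length of an arc and the proportion of the first $N$ terms lying in it. Every sequence has $D_N\ge c\,N^{-1}\log N$ infinitely often, for an absolute $c>0$ [18]. Korobov [9] asked how small $D_N$ can be for the sequence $(b^nx)$. For one integer base, Levin [12] reached $O(N^{-1}\log^2N)$ by an algebraic arrangement of the digits.

Much less is known when one number must serve several bases. An arrangement of the binary digits gives no evident control of the ternary ones. The best bound is $O(N^{-1/2})$, due to Aistleitner, Becher, Scheerer and Slaman [1]. It beats a random number only by a factor $\sqrt{\log\log N}$ [8]. To our knowledge, the exponent $1/2$ has not been improved even for the two bases $2$ and $3$, or for the single base $3/2$. This leaves the question:

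> *Can one number have discrepancy $N^{-1+o(1)}$ in all bases at once, and can it be computed efficiently?*

### 1.1 Our Contributions

We answer both parts affirmatively. Our starting point is the search policy of Yang, Huang, Liang and Chi [19]. One of its attention heads reads the unordered history, retrieves the actions already tried at the current node, and lowers their scores. This mechanism needs no arrangement fixed in advance, and the outputs of several heads can simply be added. We apply it to the tree of digit expansions.

- **Nearly optimal absolute normality.** We obtain $D_N=O_b(N^{-1}\log^3N\log\log N)$ simultaneously for all integers $b\ge2$. The power of $N$ is optimal.
- **Polynomial-time computation.** The first $n$ binary digits of our number take $n^{O(1)}$ bit operations.
- **Extension to all algebraic bases.** The same number works for every sequence $(c\lambda^nx)$ with $c>0$ and $\lambda>1$ real algebraic. For finitely many sequences, the factor $\log\log N$ disappears.

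### 1.2 Related Work

**Discrepancy of normal numbers.** Levin [11] treated countably many real bases simultaneously, with discrepancy $N^{-1/2+o(1)}$; see also [2]. The closest work to ours is [1]. Polylogarithmic bounds on $ND_N$ are known for a single integer base [12] and a single hyperbolic toral map [13]. For one integer base, Levin's bound remains better than ours.

**Computing absolutely normal numbers.** Polynomial-time constructions appear in [4, 14]. The discrepancy bound established for the construction of [4] is $O(1/\log N)$ [15]. Scheerer [17] discusses the apparent trade-off between running time and discrepancy. Our result shows that polynomial time is compatible with the optimal power of $N$.

**Repulsion from the past.** Forbidding repetitions does not by itself give small discrepancy: the greedy de Bruijn sequence of order $n$ has imbalance of order $2^n\log n/n$ [6]. We use a weak, linear form of suppression. Linear negative feedback, and its analysis by contracting test vectors, come from the self-balancing walk of Alweiss, Liu and Sawhney [3]. Dwivedi, Feldheim, Gurel-Gurevich and Ramdas [7] reduce discrepancy by slightly biasing independent points. Logarithmic repulsion goes back to Leja [10], and our derandomization uses pessimistic estimators [16]. The new difficulty here is that all points, in all bases, are functions of one real variable.

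**Notation.** Write $e(t)=e^{2\pi it}$. For a finite family of reals, let
$$\Delta(y_n:n\in J)=\sup_A\big|\#\{n\in J:y_n\bmod1\in A\}-|J|\,|A|\big|,$$
where $A$ ranges over the arcs $[\alpha,\alpha')$ of $\mathbb R/\mathbb Z$. Thus $ND_N=\Delta(y_n:1\le n\le N)$. Dyadic intervals are closed, and $\mathbb E_I$ denotes the Lebesgue mean over $I$. A trigonometric polynomial is a finite sum $\sum_\xi a_\xi e(\xi x)$ with real frequencies $\xi$, and its *size* is $\sum|a_\xi|$. A *pair* $(c,\lambda)$ consists of real algebraic numbers $c>0$ and $\lambda>1$.

## 2 Choosing Digits via Suppression

Fix a nonempty finite family $\mathcal F$ of pairs. We are given $L_0$ binary digits of $x$ and must extend them to $L$ digits.

### 2.1 Problem Setup

**Normalizing the bases.** Multiplicatively dependent bases have a common power, which we may take to be at least $2$. By splitting the exponents into residue classes, we may assume that
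$$\mathcal F=\{(c_s,\gamma_s):1\le s\le r\},$$
where $\gamma_s\ge2$ and any two ratios $\gamma_s$ are equal or multiplicatively independent. Since $\Delta$ is subadditive, this costs only a factor depending on $\mathcal F$.

**Frequencies and orbits.** Put $m=\lceil\log_2L\rceil$ and $H=4^m$. For $1\le h\le H$, the *orbit* $o(s,h)$ is the set of frequencies $\{hc_s\gamma_s^n:n\in\mathbb Z\}$, labelled by its ratio $\gamma_s$. Distinct orbits with the same ratio are disjoint. Several indices $(s,h)$ may give the same orbit, so we define weights
$$w_o=\sum_{(s,h):\,o(s,h)=o}\frac1h,\qquad W=\sum_ow_o\le r(1+\log H).$$

The next lemma is our only arithmetic input. Part (b) provides the moments at which one base can be steered without pushing the others.

**Lemma 1 (Separation).** *There is a computable $C_0=C_0(\mathcal F)$ such that the following hold for all $m\ge1$ and $G\ge C_0m$.*

*(a) If $\omega>\omega'$ lie in orbits with the same ratio, then $\omega-\omega'\ge2^{-G}\omega$.*

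*(b) For every $s$ and every real $t$, there is a multiplier $\nu=c_s\gamma_s^n$ such that, for all $1\le h\le H$,*
$$2^t\le h\nu\le2^{t+G}\qquad\text{and}\qquad|h\nu-\omega'|\ge2^{-G}h\nu$$
*for every $\omega'$ in an orbit whose ratio differs from $\gamma_s$.*

**Rounds.** Let $G=C_1m$, where $C_1\ge C_0+2$ is an integer exceeding a sufficiently large absolute constant. Set
$$T=5G,\qquad t_k=L_0+kT,\qquad K=\lfloor(L-L_0)/T\rfloor.$$
Round $k$, for $0\le k<K$, starts from a dyadic interval $I_k$ of length $2^{-t_k}$ and selects $I_{k+1}\subset I_k$. Let $x_k$ be the left endpoint of $I_k$.

*Block $k$* is the frequency range $B_k=[2^{t_k+2G},2^{t_{k+1}+2G})$. Define a vector $Y_k(x)$, indexed by orbits, by
$$Y_{k,o}(x)=\sum_{\omega\in o\cap B_k}e(\omega x).$$
Each sum has at most $T$ terms. The vector $Y_k$ is essentially fixed only once $I_{k+2}$ is known. We therefore keep separate histories for even and odd blocks:
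$$S_{-2}=S_{-1}=0,\qquad S_k=S_{k-2}+Y_k(x_{k+2}).$$

### 2.2 Suppression Heads

For a history $S$ and $1\le H'\le H$, let
$$F_{s,H'}(S;y)=\sum_{h\le H'}\frac{S_{o(s,h)}\,e(-hy)}h.$$
Head $s$ assigns the score $\operatorname{Re}F_{s,H}(S;y)$ to a candidate point $y$.

Apart from terms at block boundaries, this score sums a truncation of the kernel $-\log|2\sin\pi(y-y_n)|$ over past points $y_n$. That kernel is a smooth version of the length of the common digit prefix of $y$ and $y_n$. The score therefore measures how often the actions on the path to $y$ have been tried, relative to their fair share.

In round $k$, take multipliers $\nu_{k,s}$ from Lemma 1(b) with $t=t_k+3G$. As in [19], the retrieved history enters with a negative sign:
$$g_k(x)=-2\eta\sum_{s=1}^r\operatorname{Re}F_{s,H}(S_{k-2};\nu_{k,s}x).\tag{1}$$
Here $\eta$ has order $m^{-3}$ and is specified in (2).

Under the weight $1+g_k$ on $I_k$, the mean of $Y_{k,o}$ is $-\eta w_oS_{k-2,o}$, up to a negligible error. Every coordinate of the history is thus pulled toward zero. We choose $I_{k+1}$ by bisection, so that a suitable potential does essentially no worse than its weighted mean.

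### 2.3 Guarantee for Finitely Many Bases

**Theorem 1 (Extension of a digit prefix).** *For every finite family $\mathcal F$ of pairs there is a computable constant $C=C(\mathcal F)$ with the following property. Let $0\le L_0<L$ be integers with $L\ge C$. Every dyadic interval $I\subset[0,1]$ of length $2^{-L_0}$ contains a dyadic interval $I'$ of length $2^{-L}$ such that*
$$\Delta(c\lambda^nx:n\in J)\le C\log^3L$$
*for all $x\in I'$, all $(c,\lambda)\in\mathcal F$, and all integer intervals $J$ on which $2^{L_0}\le c\lambda^n\le2^L$.*

*After preprocessing that depends only on $\mathcal F$, the interval $I'$ is computable in $L^{O(1)}$ bit operations, with an absolute exponent.*

The proof is in Appendix A. Because the starting interval is arbitrary, the theorem can be applied repeatedly while the family grows.

## 3 Extension to All Algebraic Bases

We work in stages, squaring the number of digits at each stage and admitting new bases slowly.

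**Theorem 2 (One number for all bases).** *There is $x\in[0,1]$, whose first $n$ binary digits are computable in deterministic time $n^{O(1)}$, such that for all real algebraic $c>0$ and $\lambda>1$,*
$$D_N\big((c\lambda^nx)_{n\ge1}\big)=O_{c,\lambda}\!\left(\frac{\log^3N\,\log\log N}{N}\right).$$
*For any fixed finite family of pairs, there is such an $x$ with $D_N=O(N^{-1}\log^3N)$ for each member.*

The proof is in Appendix B. Take $c=1$ and $\lambda=b$ an integer. Then every word of length $\ell$ in base $b$ starts at
$$Nb^{-\ell}+O_b(\log^3N\log\log N)$$
of the first $N$ positions of $x$, uniformly in the word and its length.

## 4 Conclusion

Weak suppression of overused actions gives the optimal power of $N$ in all algebraic bases at once, and it does so in polynomial time. We do not determine the optimal power of the logarithm, which lies between $1$ and $3$. Our proof also does not cover arbitrary transcendental bases, for which Lemma 1 can fail.

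## A Proof of Theorem 1

### A.1 Potential and Key Lemmas

Take $C$ large enough that $L\ge C$ implies $L\ge\max(2,r,T)$.

**Parameters.** On complex vectors indexed by orbits, use the real inner product $\langle\theta,S\rangle=\sum_ow_o\operatorname{Re}(\bar\theta_oS_o)$ and its norm. Set
$$P=128rH^2(K+3),\quad\mu=\frac1{16r^2TW},\quad\eta=\frac{\mu}{16r\log(P+1)},\quad\beta=\frac{rT}\eta.\tag{2}$$
Each of $T$, $W$ and $\log(P+1)$ is $O_{\mathcal F}(m)$, so $1/\eta=O_{\mathcal F}(m^3)$.

Define
$$(M\theta)_o=(1-\eta w_o)\theta_o,\qquad v(\theta)=\sum_ow_o^2|\theta_o|^2.$$
Since $0\le\eta w_o\le1$, we have
$$\|\theta\|^2-\|M\theta\|^2\ge\eta\,v(\theta).\tag{3}$$

**Test vectors.** For each $s$, each $1\le H'\le H$, each $y\in\frac1{16H}\mathbb Z/\mathbb Z$ and each $\zeta\in\{\pm1,\pm i\}$, let $\theta$ be the vector representing the functional
$$\langle\theta,S\rangle=\mu\operatorname{Re}\big(\zeta F_{s,H'}(S;y)\big).$$
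Let $\Theta$ be the list of these $64rH^2$ vectors. By the definition of $w_o$, their coordinates have modulus at most $\mu$. The same holds for $M^j\theta$ for all $j\ge0$.

**Potential.** Put
$$\varphi(\theta,S)=\exp\big(\langle\theta,S\rangle-\beta\|\theta\|^2\big),\qquad\Psi_k=\sum_{\theta\in\Theta}\sum_{j=0}^{K-k}\varphi(M^j\theta,S_k).$$
In round $k$ the history $S_k$ is not yet known, so we use a quadratic upper estimate for $\Psi_k$. Define
$$u_\theta(x)=\langle\theta,Y_k(x)\rangle+\langle\theta-M\theta,S_{k-2}\rangle,$$
$$q_\theta(x)=\varphi(M\theta,S_{k-2})\,e^{-rTv(\theta)}\big(1+u_\theta(x)+u_\theta(x)^2\big),$$
$$Q_k=\sum_{\theta\in\Theta}\sum_{j=0}^{K-k}q_{M^j\theta}.$$
Then $Q_k$ is a positive trigonometric polynomial. Its frequencies have modulus below $2^{t_{k+1}+2G+1}$. Let $Q_{-1}$ be the constant $\Psi_{-1}$.

**Negligible errors.** A quantity is *negligible* if its modulus is at most $L^A2^{-G}$ for an absolute constant $A$. We write $\approx$ and $\lessapprox$ for equality and inequality up to negligible terms.

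We use two elementary facts about an interval of length $2^{-t}$. If $|\xi|\ge2^{t+G}$, the mean of $e(\xi x)$ on it has modulus at most $2^{-G}$. If $|\xi|\le2^{t-G}$, then $e(\xi x)$ varies on it by at most $2\pi2^{-G}$.

The numbers $H$, $P$, $W$ and $|S_{k,o}|$ are all $L^{O(1)}$, with absolute exponents. So are the sizes of all polynomials to which we apply these two facts.

**Lemma 2 (The potential bounds the heads).** *If $\Psi_k\le P+1$, then $|F_{s,H'}(S_k;y)|\le1/(4r\eta)$ for all $s$, all $H'\le H$ and all real $y$.*

**Lemma 3 (One round of suppression).** *Suppose $\Psi_{k-2}\le P+1$. Then:*

*(a) $|g_k|\le1/2$ everywhere, and $\mathbb E_{I_k}g_k\approx0$.*

*(b) $Q_k$ has size at most $3(P+1)$, and $\Psi_k\le Q_k(x_{k+2})$ for any choice of $x_{k+2}$.*

*(c) $\mathbb E_{I_k}[(1+g_k)Q_k]\lessapprox\Psi_{k-2}$.*

**Lemma 4 (Smoothing).** *Suppose that*
$$\Big|\sum_{h\le H'}\frac1h\sum_{n=1}^Ne(h(y_n-y))\Big|\le R$$
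*for all $H'\le H$ and all real $y$. Then $\Delta(y_1,\dots,y_N)\le2R/\pi+2+2N^2/H$.*

All four lemmas are proved in Section A.3.

### A.2 Main Argument

**Step 1: the invariant.** Starting from $I_0=I$, we choose the intervals so that
$$\Psi_{k-2}+\mathbb E_{I_k}Q_{k-1}\le P+k/L\qquad(0\le k\le K).\tag{4}$$
For $k=0$ this follows from $\varphi(\theta,0)\le1$ and the definition of $P$.

Suppose (4) holds up to some $k<K$. Since $K\le L$ and $Q_{k-1}>0$, Lemma 3 applies in round $k$ and in all earlier rounds.

The frequencies of $g_k$ have modulus at least $2^{t_k+3G}$. Those of $Q_{k-1}$ have modulus below $2^{t_k+2G+1}$. Hence $\mathbb E_{I_k}[g_kQ_{k-1}]\approx0$. For an interval $U\subset I_k$, put
$$V(U)=\frac{\mathbb E_U[(1+g_k)(Q_{k-1}+Q_k)]}{\mathbb E_U[1+g_k]}.$$
Lemma 3(a) and (c) give
$$V(I_k)\lessapprox\mathbb E_{I_k}Q_{k-1}+\Psi_{k-2}.$$

Since $1+g_k>0$, the value $V(U)$ is a convex combination of the values on the two halves of $U$. Bisect $T$ times, each time keeping a half whose value is within $1/(2LT)$ of the smaller one. This produces $I_{k+1}$ with
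$$V(I_{k+1})\le V(I_k)+\frac1{2L}.$$

All frequencies of $g_k$ and $Q_{k-1}$ have modulus at most $2^{t_{k+1}-G}$. Both functions are therefore constant on $I_{k+1}$ up to negligible errors. Together with Lemma 3(b) for the previous round, or the definition of $Q_{-1}$ when $k=0$, this gives
$$V(I_{k+1})\approx Q_{k-1}(x_{k+1})+\mathbb E_{I_{k+1}}Q_k\ge\Psi_{k-1}+\mathbb E_{I_{k+1}}Q_k.$$
Since $2^{-G}\le L^{-C_1}$, the negligible terms total at most $1/(2L)$ once $C_1$ exceeds an absolute constant. This proves (4) for $k+1$.

**Step 2: discrepancy.** Let $I'$ be the leftmost dyadic subinterval of $I_K$ of length $2^{-L}$, and let $x\in I'$. By (4) and Lemma 2,
$$|F_{s,H'}(S_k;y)|=O_{\mathcal F}(m^3)\qquad(k\le K-2).\tag{5}$$
For $0\le k\le K-2$ we also have $Y_k(x)\approx Y_k(x_{k+2})$, because block $k$ lies below $2^{t_{k+2}-3G}$. Hence a sum of $Y_k(x)$ over consecutive such $k$ is, up to negligible errors, a signed sum of at most four histories.

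Fix $s$ and a nonempty interval $J$ as in the theorem. Let $p\le p'$ be the smallest and largest values of $c_s\gamma_s^n$ on $J$. Let $\mathcal K$ be the set of $0\le k\le K-2$ with $B_k\subset[p,p']$. It is a possibly empty set of consecutive integers.

We have $t_{K-1}\ge L-2T$ and $\log_2H\le T$. So for each $h\le H$, the symmetric difference of $[hp,hp']$ and $\bigcup_{k\in\mathcal K}B_k$ contains $O(T)$ frequencies of $o(s,h)$. Therefore
$$\sum_{n\in J}e(hc_s\gamma_s^nx)=\sum_{k\in\mathcal K}Y_{k,o(s,h)}(x)+O(T).$$
Multiply by $e(-hy)/h$ and sum over $h\le H'$. By (5), the hypothesis of Lemma 4 holds with $R=O_{\mathcal F}(m^3)$. Since $|J|\le L+1$ and $H\ge L^2$, that lemma gives the claimed discrepancy bound. All constants are computable from the normalized family and $C_0$.

**Step 3: running time.** Preprocessing computes the normalized family and $C_0$, as explained in the proof of Lemma 1. Enlarge $C$ to exceed the description length of these data.

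Lemma 1(a) lets us identify equal orbits by numerical comparison. Multipliers $\nu_{k,s}$ can be found by testing the candidates in the required range against the polynomially many frequencies of comparable size. Applying Lemma 1(b) with $t+1$ and $G-2$ shows that some candidate passes every test with a factor of two to spare. Finite precision therefore suffices.

The polynomials $g_k$ and $Q_k$ have $L^{O(1)}$ terms and frequencies of modulus $2^{O(L)}$. Their coefficients are explicit expressions in the dyadic points already chosen. Coefficients and frequencies can be evaluated to polynomially many bits in polynomial time.

The mean of each exponential over a dyadic interval has a closed form, and the denominator of $V$ is at least $1/2$. So $V$ can be computed to accuracy $1/(4LT)$ in time $L^{O(1)}$. There are at most $L$ bisections. ∎

### A.3 Proof of Key Lemmas

#### A.3.1 Proof of Lemma 1

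Let $\operatorname{ht}$ be the absolute logarithmic Weil height. Work in a real number field of degree $D$ containing all the data. We use the following standard facts about its nonzero elements [5, Chapter 1].

- With normalized absolute values, $\operatorname{ht}(\alpha)=\frac12\sum_v\big|\log|\alpha|_v\big|$. In particular, height is subadditive on products and $\operatorname{ht}(\alpha^j)=|j|\operatorname{ht}(\alpha)$. For positive integers $p,q$, we have $\operatorname{ht}(p/q)\le\log\max(p,q)$.
- (Liouville) If $\alpha\ne1$, then $|\alpha-1|\ge\exp(-D(\operatorname{ht}(\alpha)+\log2))$.
- (Northcott) Only finitely many elements of the field have height below a given bound.

The function $(a,b)\mapsto\operatorname{ht}(\gamma^a\gamma'^b)$ extends to a computable seminorm on $\mathbb R^2$. For multiplicatively independent $\gamma,\gamma'$ it is a norm. Otherwise, the lattice points within distance one of a null line would give infinitely many numbers of bounded height. Hence there is a computable $\kappa>0$ such that, for all distinct ratios in the family,
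$$\operatorname{ht}(\gamma^a\gamma'^b)\ge\kappa|a|\qquad(a,b\in\mathbb Z).\tag{6}$$

This also shows that the normalization of Section 2.1 is effective. To decide dependence, search in parallel for a multiplicative relation and for a positive lower bound on the seminorm over the unit circle.

Below, implied constants are computable and depend only on $\mathcal F$, not on $G$.

**(a)** We may assume $\omega\le2\omega'$. Then
$$\frac{\omega'}\omega=\frac{h'c_{s'}}{hc_s}\gamma_s^j\qquad\text{with }|j|=O(m).$$
This number differs from $1$ and has height $O(m)$. Liouville's inequality gives the claim.

**(b)** Let $d_0$ be the least integer exceeding $2\kappa^{-1}\log H$. Let $n_0$ be the least integer with $c_s\gamma_s^{n_0}\ge2^t$. Consider the $r$ candidates
$$n=n_0+jd_0,\qquad0\le j<r.$$
For large $C_0$, each satisfies the range condition.

Say that an index $s'$ with $\gamma_{s'}\ne\gamma_s$ *spoils* $n$ if
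$$\left|\frac{h'c_{s'}\gamma_{s'}^{n'}}{hc_s\gamma_s^n}-1\right|<2^{-G}$$
for some $1\le h,h'\le H$ and $n'\in\mathbb Z$.

Suppose one $s'$ spoils two candidates. Dividing the two fractions gives
$$\xi=q\,\gamma_s^{-d}\gamma_{s'}^{d'},\qquad|\xi-1|<2^{2-G},\qquad d_0\le d<rd_0,$$
where $q$ is rational with $\operatorname{ht}(q)\le2\log H$. Since $\xi\in(1/2,3/2)$, we have $|d'|=O(m)$ and so $\operatorname{ht}(\xi)=O(m)$.

For large $C_0$, Liouville's inequality forces $\xi=1$. Then (6) gives $\kappa d\le\operatorname{ht}(q)\le2\log H$, contradicting $d\ge d_0$.

Thus each of the at most $r-1$ possible indices $s'$ spoils at most one candidate. Some candidate is unspoiled. ∎

#### A.3.2 Proof of Lemma 2

Every $\theta\in\Theta$ satisfies $\varphi(\theta,S_k)\le P+1$ and $\|\theta\|^2\le\mu^2W$. At each grid point, (2) therefore gives
$$\operatorname{Re}\big(\zeta F_{s,H'}(S_k;y)\big)\le\frac{\log(P+1)}\mu+\beta\mu W=\frac1{8r\eta}.$$
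So $|F_{s,H'}|\le\sqrt2/(8r\eta)$ on the grid.

Every point is within $1/(32H)$ of the grid. Bernstein's inequality states that $\|F'\|_\infty\le2\pi H\|F\|_\infty$ for a $1$-periodic trigonometric polynomial of degree at most $H$. Hence
$$\Big(1-\frac\pi{16}\Big)\|F_{s,H'}\|_\infty\le\frac{\sqrt2}{8r\eta}.$$
Since $\sqrt2/(1-\pi/16)<2$, the claim follows. ∎

#### A.3.3 Proof of Lemma 3

Write $S=S_{k-2}$, $g=g_k$ and $\mathbb E=\mathbb E_{I_k}$. Lemma 2 and (1) give $|g|\le1/2$. All frequencies of $g$ have modulus at least $2^{t_k+3G}$, so $\mathbb Eg\approx0$. This proves (a).

Fix $\theta$ with $|\theta_o|\le\mu$ for all $o$, and put
$$z=\langle\theta,Y_k\rangle,\qquad d=\langle\theta-M\theta,S\rangle,\qquad u=z+d,\qquad v=v(\theta).$$
The size of $z$ is at most $\mu WT\le1/16$, and $\mathbb Ez\approx0$.

**Step 1: the drift.** Each frequency $h\nu_{k,s}$ of $g$ lies in block $k$. By Lemma 1, it belongs to no orbit other than $o(s,h)$. It also differs by at least $2^{t_k+2G}$ from every other frequency of every orbit. Only the matching terms therefore survive in $\mathbb E[gz]$:
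$$\mathbb E[gz]\approx-\eta\sum_{s,h}\frac{w_{o(s,h)}}h\operatorname{Re}\big(\bar\theta_{o(s,h)}S_{o(s,h)}\big)=-\eta\sum_ow_o^2\operatorname{Re}(\bar\theta_oS_o)=-d.\tag{7}$$
In particular $|d|\lessapprox1/32$, so $u$ has size at most $1$.

**Step 2: the variance.** Split $z=\sum_\gamma z_\gamma$ according to the ratio of the orbit. By Lemma 1(a), distinct frequencies within one $z_\gamma$ differ by at least $2^{t_k+G}$. Each orbit has at most $T$ frequencies in the block. Cauchy–Schwarz now gives
$$\mathbb Ez^2\le r\sum_\gamma\mathbb Ez_\gamma^2\lessapprox\frac{rTv}2.$$
Combining this with (7) and $0<1+g\le3/2$, we obtain
$$\mathbb E[(1+g)u]\approx0,\qquad\mathbb E[(1+g)u^2]\approx\mathbb E[(1+g)z^2]-d^2\lessapprox rTv.\tag{8}$$

**Step 3: the potential.** Use (3), the identity $\beta\eta=rT$, and the inequality $e^u\le1+u+u^2$ for $|u|\le1$. For every $x$ they give
$$\varphi(\theta,S+Y_k(x))\le\varphi(M\theta,S)\,e^{u(x)-rTv}\le q_\theta(x).\tag{9}$$
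The size of $q_\theta$ is at most $3\varphi(M\theta,S)$. Moreover,
$$\sum_{\theta\in\Theta}\sum_{j=0}^{K-k}\varphi(M^{j+1}\theta,S)\le\Psi_{k-2}\le P+1.\tag{10}$$
Applying (9) and the size bound to each vector $M^j\theta$ and summing proves (b).

Finally, (8) gives
$$e^{-rTv}\,\mathbb E[(1+g)(1+u+u^2)]\lessapprox e^{-rTv}(1+rTv)\le1.$$
Apply this to each vector $M^j\theta$, multiply by $\varphi(M^{j+1}\theta,S)$, and sum using (10). This proves (c). ∎

#### A.3.4 Proof of Lemma 4

This is the classical argument with the Fejér kernel. The function $\psi(t)=\frac12-\{t\}$ has Fourier series $\sum_{h\ge1}\sin(2\pi ht)/(\pi h)$. Put $Z(y)=\sum_n\psi(y_n-y)$. The counting error of the arc $[\alpha,\alpha')$ equals $Z(\alpha)-Z(\alpha')$, so $\Delta\le2\sup|Z|$.

The Fejér mean $\sigma_HZ$ is an average of Fourier partial sums of order at most $H$. By hypothesis, $|\sigma_HZ|\le R/\pi$.

The function $Z$ rises with slope $N$ between downward jumps. Hence $Z\ge Z(y)-1$ on $[y-1/N,y]$. The Fejér kernel is at most $1/(4Ht^2)$ for $0<|t|\le1/2$, so its mass outside $|t|\le1/(2N)$ is at most $N/H$. Since $|Z|\le N/2$, it follows that
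$$\sigma_HZ\Big(y-\frac1{2N}\Big)\ge Z(y)-1-\frac{N^2}H.$$
The same argument on $[y,y+1/N]$ bounds $Z(y)$ from below. Thus $|Z|\le R/\pi+1+N^2/H$. ∎

## B Proof of Theorem 2

Enumerate all pairs effectively, and let $\mathcal F_j$ consist of the first $j$. For $i\ge1$, let $j(i)$ be the largest $j\le i$ for which generating and preprocessing $\mathcal F_j$ takes at most $i$ steps and returns $C(\mathcal F_j)\le i$. Set $j(i)=0$ if there is none. Then $j(i)\to\infty$.

Put $\ell_0=0$ and $\ell_i=2^{2^i}$ for $i\ge1$, and start from $[0,1]$. At stage $i$, apply Theorem 1 to the current interval with
$$\mathcal F=\mathcal F_{j(i)},\qquad L_0=\ell_{i-1},\qquad L=\ell_i.$$
The hypothesis holds because $\ell_i\ge i\ge C(\mathcal F_{j(i)})$. If $j(i)=0$, take the leftmost subinterval of length $2^{-\ell_i}$. The nested intervals determine $x$.

To obtain $n\ge4$ digits, run until the first stage with $\ell_i\ge n$. Then $\ell_i\le n^2$, so the total time is $n^{O(1)}$.

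Now fix a pair $(c,\lambda)$. It belongs to $\mathcal F_{j(i)}$ for all $i\ge i_0$, and only $O_{c,\lambda}(1)$ indices $n\ge1$ have $c\lambda^n\le2^{\ell_{i_0}}$. Given large $N$, let $i_1$ be least with $c\lambda^N\le2^{\ell_{i_1}}$. Then $2^{i_1}=O_{c,\lambda}(\log N)$.

Split the indices $n\le N$ according to the stage $i$ for which $2^{\ell_{i-1}}<c\lambda^n\le2^{\ell_i}$. Theorem 1 and subadditivity give
$$ND_N\le O_{c,\lambda}(1)+\sum_{i\le i_1}i\,8^i=O_{c,\lambda}(\log^3N\log\log N).$$

For a fixed finite family, use that family at every sufficiently late stage. The factor $i$ in the sum is then replaced by a constant, and the bound becomes $O(\log^3N)$. ∎
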